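# Quantifying Joint Redundancy in Model Ecosystems: A Sharp Law for Consolidation

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit based on the Peer-Inexpressible Residual (PIER) tests whether one model can be replaced by a mixture of all the others. Consolidation removes many models at once, so the replacement for one model may rely on peers that are themselves being removed. We ask how many redundant models can be retired together, and answer in any norm and dimension, with no conditioning assumption. First, half of the models that pass a single audit at tolerance $\varepsilon$ can be retired jointly with error $8\varepsilon$, and no larger fraction can be guaranteed. Second, for every $\alpha\in(0,1)$, a polynomial-time algorithm finds a randomised schedule that retires on average an $\alpha$ fraction of the optimal number of models, up to an arbitrarily small additive loss. Every model has mean error at most $\varepsilon\,\alpha/(1-\alpha)$, and this constant is optimal for every $\alpha$ unless $\mathrm{NP}=\mathrm{RP}$. For permanent retirement, the optimal excess error has the same order. Third, pruning by smallest PIER can be exponentially worse than optimal, whereas another efficiently computable order is competitive along the whole pruning path.

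## Introduction

You [1] recently proposed to measure the uniqueness of a model by the part of its response that no convex combination of its peers reproduces. When this residual, the PIER, is small, the fitted weights define a router that stands in for the model in expectation. A principal application is consolidation. Greedy pruning is motivated in [1] by monotonicity in the peer set, and a PIER-guided order is reported to perform close to an oracle on 31 traffic forecasters.

Each such certificate assumes that every other model stays in service. Two clones certify each other, yet only one can be removed. In larger ecosystems the certificates form long chains and cycles, along which errors accumulate. This leads to a question that the one-model audit leaves open: *how many of the redundant models can be retired together, and at what cost in error?*

The closest geometric work counts the points that are kept. Suppose the hull of $k$ points approximates $N$ points in the unit ball of $\mathbb R^d$ to within $\varepsilon$. Blum, Har-Peled and Raichel [2] find $O(dk\log k)$ points with error $\varepsilon$, or $O(k\varepsilon^{-2}\log N)$ points with error $2\varepsilon$, or $O(k\varepsilon^{-2/3})$ points with error $O(\varepsilon^{1/3})$. These bounds multiply the number of survivors, so they need not guarantee a single retirement when a sizeable share of the ecosystem must stay. The planar problem can be solved exactly [3]. Algorithms for near-separable matrix factorisation [4, 5] recover the survivors when each is far from the hull of the others. In game theory, Cheng and Wellman [6] observed that eliminations of approximately dominated strategies interact, and proposed greedy heuristics. We know of no earlier dimension-free approximation guarantee for the number of points removed from an arbitrary set.

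Our starting point is to read a family of routers as a Markov chain. A query addressed to a retired model is forwarded until it reaches a survivor, and each hop adds at most $\varepsilon$ to the error. Consolidation then requires choosing the chain and the survivors together. We choose the transition matrix $W$ by locally maximising $\det(I-\alpha W)$, and take as survivors the roots of a random spanning forest. This yields the rate $\alpha/(1-\alpha)$, and a reduction from Label Cover shows that the rate is exact.

Several tools come from earlier work. The forest measure and its hitting-time identity, for a given chain, are due to Avena and Gaudillière [7]. Local search on determinants is standard in optimal design [8], and determinants have been optimised over Markov policies in work on Hamiltonian cycles [9]. Our single-audit argument is a weighted form of the semi-kernel construction of Chvátal and Lovász [10], and is related to majority colouring [11]. The reduction uses Feige's coverage gadget [12]. The pruning order uses geometric scales, as in hierarchical clustering [13], and our lower bound for greedy pruning has a precedent in $k$-center [14].

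The Results section states the findings, and the Methods section fixes the routing notation and the computational model. Formal statements and complete proofs are in the Appendix.

## Results

### Joint Residuals and the Consolidation Oracle

**Notation.** Models are indexed by $\mathcal J=\{1,\dots,N\}$. Their scalarised responses $Y_1,\dots,Y_N$ lie in a vector space with a seminorm $\|\cdot\|$, such as the $L^1(\mathbb P_{\rm eval})$ or $L^2(\mathbb P_{\rm fit})$ norm of [1]. If a set $S\subsetneq\mathcal J$ is retired, the *joint residuals* are
$$
\mathcal U_i(S)=\operatorname{dist}\big(Y_i,\operatorname{conv}\{Y_j:j\notin S\}\big),\qquad \mathcal U(S)=\max_i\,\mathcal U_i(S).
$$
They vanish for survivors and are non-decreasing in $S$. The *leave-one-out score* of model $i$ is $u_i=\mathcal U_i(\{i\})$.

An oracle with unlimited computation achieves
$$
n(\varepsilon)=\max\{|S|:\mathcal U(S)\le\varepsilon\},\qquad \mathrm{OPT}(k)=\min_{|S|=k}\mathcal U(S).
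$$
An operator may also vary the retired set from one period to the next. We call a probability distribution over retired sets a *rotation*, and put
$$
\bar n(\varepsilon)=\max\big\{\mathbb E|S| : \mathbb E\,\mathcal U_i(S)\le\varepsilon\text{ for all }i\big\}\ \ge\ n(\varepsilon).
$$

### A Single Audit Certifies Exactly One Half

The models that pass an audit at tolerance $\varepsilon$ can be split into two groups, either of which can be retired with error at most $8\varepsilon$ (Proposition 2). The split is computed from the audit weights alone. It applies directly to the weights of [1], which are fitted in $L^2$ and evaluated in $L^1$.

Hence the sorted scores $u_{(1)}\le\dots\le u_{(N)}$ bound the oracle's consolidation curve from both sides:
$$
u_{(k)}\ \le\ \mathrm{OPT}(k)\ \le\ 8\,u_{(2k-1)}.
$$
The index $2k-1$ cannot be lowered, whatever constant replaces $8$.

### Rotation Attains the Rate $\alpha/(1-\alpha)$

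Going beyond one half requires refitting the routers so that they depend less on one another. Our main algorithm does so for any $\alpha\in(0,1)$ and $\xi>0$. It returns a rotation with
$$
\mathbb E|S|\ \ge\ \alpha\,\bar n(\varepsilon)-\xi,\qquad \max_i\ \mathbb E\,\mathcal U_i(S)\ \le\ \frac{\alpha}{1-\alpha}\,\varepsilon \tag{1}
$$
(Proposition 4). At $\alpha=1/2$ it achieves half of the optimal saving within the original tolerance. At $\alpha=0.9$ it achieves nine tenths of the saving at nine times the tolerance.

The rotation has a simple description. Each model independently volunteers for retirement with probability $\alpha$, and each volunteer names a successor drawn from its router. We condition on the successor relation having no cycle. The probability of this event is $\det(I-\alpha W)$, and the algorithm refits one router at a time to increase it.

### Permanent Retirement Obeys the Same Law up to a Constant

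A bound on mean error allows occasional large errors. If one set must be retired for good, we can find $S$ with
$$
|S|\ge\alpha\,n(\varepsilon),\qquad \mathcal U(S)\le\Big(1+C\frac{\alpha}{1-\alpha}\Big)\varepsilon, \tag{2}
$$
where $C$ is universal (Proposition 6). Explicitly, the error is at most $50\varepsilon/(1-\alpha)$, and at most $(1+16\alpha)\varepsilon$ when $\alpha\le1/8$.

The main step is an exchange property. While fewer than $n(\varepsilon)$ models are retired, some survivor has an $\varepsilon$-accurate router that sends at least half of its traffic, after forwarding, to other survivors.

### The Rate Cannot Be Improved

Assume $\mathrm{NP}\ne\mathrm{RP}$ and fix any $\alpha\in(0,1)$. No polynomial-time algorithm achieves (1) with a constant smaller than $\alpha/(1-\alpha)$, and none achieves (2) with $C<1$ (Proposition 10). Both statements hold for the empirical $L^1$ norm and for the empirical $L^2$ norm. In particular, the approximation threshold for $\bar n(\varepsilon)$ at unchanged tolerance is exactly $1/2$.

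### PIER-Guided Pruning Versus a Competitive Order

Sorting once by score can retire both members of a pair of clones. The natural repair is to audit again after each removal and retire the survivor with the smallest current score. After $k$ steps, the error of this rule can exceed the optimum by a factor arbitrarily close to $2^k-1$. This remains true against an oracle that must retire arbitrarily many more models (Proposition 11).

A good order nevertheless exists and can be computed efficiently. Its first $k$ models, denoted $S_k$, satisfy
$$
\mathcal U(S_k)\le O\big((1-\alpha)^{-2}\big)\,\mathrm{OPT}(\lceil k/\alpha\rceil)
$$
simultaneously for all $k$ with $\lceil k/\alpha\rceil<N$ (Proposition 7). For instance, one order stays within a universal constant of $\mathrm{OPT}(2k)$. Some slack in the count is necessary, since there are ecosystems in which no order stays within a prescribed constant of $\mathrm{OPT}(k)$ (Proposition 12).

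## Discussion

Leave-one-out scores determine the number of models that can be retired to within a factor of two, at a constant cost in tolerance. Recovering a larger share efficiently costs a factor of order $1/(1-\alpha)$ in error. The algorithms that attain this rate treat the residual as a constraint and optimise the way traffic circulates among the models. Ranking by residual alone discards that information.

The constant is exact for rotations. For permanent retirement we determine only the order, and we do not know whether the exponent $2$ for a single pruning order is necessary. The lower bounds use high-dimensional ecosystems whose diameter is much larger than the tolerance, so they do not conflict with the experiments in [1]. As in [1], a router is judged by its expected response, and all guarantees refer to the chosen design.

## Methods

### Admissible Routing Matrices

A probability vector $w$ on $\mathcal J$ is *$\varepsilon$-admissible* for model $i$ if $\|Y_i-\sum_jw_jY_j\|\le\varepsilon$. Weight on $i$ itself is allowed, so such vectors always exist. A row-stochastic matrix is $\varepsilon$-admissible if its $i$-th row is $\varepsilon$-admissible for $i$, for every $i$.

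The *routing matrix* of a retired set $S$ has as its $i$-th row a mixture of survivors attaining $\mathcal U_i(S)$. Its columns in $S$ vanish, so its rank is at most $N-|S|$.

For a stochastic matrix $W$, write $L=I-W$ and $W(i,A)=\sum_{j\in A}W_{ij}$. Let $L_S$ and $W_S$ be the principal submatrices on $S$, with $\det L_\emptyset=1$. For the chain started at $i$, let $G_S(i,j)$ be the expected number of visits to $j$ before it first leaves $S$. The mean exit time is $h_S(i)=\sum_jG_S(i,j)$. Both quantities vanish for $i\notin S$ and are non-decreasing in $S$.

### Constrained Fits and Running Time

A *fit* takes a model $i$, costs $c\in[0,1]^N$ and an accuracy $\zeta>0$. It returns an $\varepsilon$-admissible $w$ for $i$ that minimises $c^\top w$ to within $\zeta$. Our algorithms access the responses only through fits and projections onto convex hulls, so their guarantees hold for every seminorm.

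Statements about polynomial time refer to rational responses on a finite matched sample, with rational parameters and the $\ell_1$ or $\ell_2$ norm. These norms agree with the empirical $L^1$ and $L^2$ norms up to a common scale factor.

To perform a fit, round $c$ down to a vector $\tilde c$ of multiples of $\zeta/2$. For $t=0,\zeta/2,\zeta,\dots$, minimise the residual subject to $\tilde c^\top w\le t$, and return the first admissible solution. Each problem is a linear or convex quadratic programme, and is solvable exactly in polynomial time [15]. The rounding prevents bit lengths from growing across iterations.

## References

1. L. You. Quantifying model uniqueness in heterogeneous AI ecosystems. arXiv:2601.22977, 2026.
2. A. Blum, S. Har-Peled and B. Raichel. Sparse approximation via generating point sets. *SODA*, 2016. arXiv:1507.02574.
3. G. Klimenko and B. Raichel. Fast and exact convex hull simplification. arXiv:2110.00671, 2021.
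4. S. Arora, R. Ge, R. Kannan and A. Moitra. Computing a nonnegative matrix factorization – provably. *STOC*, 2012.
5. V. Bittorf, B. Recht, C. Ré and J. A. Tropp. Factoring nonnegative matrices with linear programs. *NeurIPS*, 2012.
6. S.-F. Cheng and M. P. Wellman. Iterated weaker-than-weak dominance. *IJCAI*, 2007.
7. L. Avena and A. Gaudillière. Random spanning forests, Markov matrix spectra and well distributed points. arXiv:1310.1723, 2013.
8. V. Madan, M. Singh, U. Tantipongpipat and W. Xie. Combinatorial algorithms for optimal design. *COLT*, 2019.
9. V. S. Borkar, V. Ejov, J. A. Filar and G. T. Nguyen. *Hamiltonian Cycle Problem and Markov Chains*. Springer, 2012.
10. V. Chvátal and L. Lovász. Every directed graph has a semi-kernel. *Hypergraph Seminar*, Lecture Notes in Mathematics 411, 1974.
11. S. Kreutzer, S. Oum, P. Seymour, D. van der Zypen and D. R. Wood. Majority colourings of digraphs. *Electronic Journal of Combinatorics* 24, 2017.
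12. U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM* 45, 1998.
13. S. Dasgupta and P. M. Long. Performance guarantees for hierarchical clustering. *Journal of Computer and System Sciences* 70, 2005.
14. D. E. Hershkowitz and G. Kehne. Reverse greedy is bad for k-center. *Information Processing Letters* 158, 2020.
15. M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics* 20, 1980.
16. S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM* 45, 1998.
17. R. Raz. A parallel repetition theorem. *SIAM Journal on Computing* 27, 1998.

# Appendix

## A. Exit Times and Single Audits

### A.1 Joint Residuals Are Bounded by Exit Times

We begin with the link between convex geometry and Markov chains.

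**Proposition 1 (Exit-time bound).** *Let $W$ be stochastic and $S\subseteq\mathcal J$. Then $0\le\det L_S\le1$, and the adjugate $\operatorname{adj}L_S$ is entrywise non-negative. If $\det L_S>0$, then $S\neq\mathcal J$ and $G_S=L_S^{-1}$ on $S\times S$. If in addition $W$ is $\varepsilon$-admissible, then $\mathcal U_i(S)\le\varepsilon h_S(i)$ for all $i$.*

*Proof.* For $0\le t<1$,
$$
\det(I-tW_S)=\exp\Big(-\sum_{r\ge1}\frac{t^r}{r}\operatorname{tr}W_S^r\Big)\in(0,1],\qquad (I-tW_S)^{-1}=\sum_{r\ge0}t^rW_S^r\ge0 .
$$
Letting $t\uparrow1$ gives the claims about the determinant and the adjugate. If $\det L_S>0$, monotone convergence gives $L_S^{-1}=\sum_rW_S^r=G_S$. Also $S\ne\mathcal J$, because $L\mathbf 1=0$.

Distance to a convex set is convex and $1$-Lipschitz. For any proper subset $S$, an $\varepsilon$-admissible row therefore satisfies
$$
\mathcal U_i(S)\le\varepsilon+\sum_jW_{ij}\,\mathcal U_j(S). \tag{3}
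$$
Terms with $j\notin S$ vanish. Hence $L_S(\mathcal U_i(S))_{i\in S}\le\varepsilon\mathbf 1$, and multiplying by $G_S\ge0$ completes the proof. ∎

### A.2 Splitting the Redundant Models into Two Groups

We next use (3) with the weights of a single audit.

**Proposition 2 (One audit certifies one half).** *Suppose each model $i$ in a non-empty set $\mathcal R$ has an $\varepsilon$-admissible row with $W_{ii}=0$. Then there is $A\subseteq\mathcal R$, computable from these rows, with $\mathcal U(A)\le8\varepsilon$ and $\mathcal U(\mathcal R\setminus A)\le8\varepsilon$. Consequently $u_{(k)}\le\mathrm{OPT}(k)\le8u_{(2k-1)}$ whenever $N\ge2$ and $2k-1\le N$. For each $k\ge2$ there is an ecosystem with $u_{(2k-2)}=0<\mathrm{OPT}(k)$.*

*Proof.* Scan $\mathcal R$ in increasing order. Add $i$ to an initially empty set $A'$ if its weight on the current $A'$ is below $1/2$. Then scan $A'$ in decreasing order. Add $i$ to an initially empty set $A$ if its weight on the current $A$ is below $3/8$. Both sets end up non-empty.

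Each $i\in A$ puts weight below $1/2$ on earlier members of $A$, below $3/8$ on later members, and none on itself. Thus $W(i,A)<7/8$, and in particular $A\ne\mathcal J$. By (3), $\mathcal U(A)\le\varepsilon+\frac78\mathcal U(A)$, so $\mathcal U(A)\le8\varepsilon$.

Now let $S=\mathcal R\setminus A$ and $\Delta=\mathcal U(S)$. Each $i\in A'\setminus A$ has $W(i,A)\ge3/8$, so $\mathcal U_i(S)\le\varepsilon+\frac58\Delta$. This bound holds trivially on $A$ as well. Each $i\in\mathcal R\setminus A'$ has $W(i,A')\ge1/2$, so
$$
\mathcal U_i(S)\le\varepsilon+\tfrac12\big(\varepsilon+\tfrac58\Delta\big)+\tfrac12\Delta=\tfrac32\varepsilon+\tfrac{13}{16}\Delta .
$$
Hence $\Delta\le\frac32\varepsilon+\frac{13}{16}\Delta$, that is, $\Delta\le8\varepsilon$.

Apply this to the $2k-1$ models with the smallest scores. One of the two groups has at least $k$ members, which gives the upper bound on $\mathrm{OPT}(k)$. The lower bound follows from $\mathcal U_i(S)\ge u_i$ for $i\in S$.

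For the last claim, take $k$ affinely independent points and duplicate $k-1$ of them. Then $2k-2$ scores vanish, but any $k$ retirements remove every copy of some point. ∎

## B. Consolidation Algorithms

### B.1 The Forest Rotation

Fix $\alpha\in(0,1)$. Since $I-\alpha W=(1-\alpha)I+\alpha L$, multilinearity in the rows gives
$$
\det\big((1-\alpha)I+\alpha L\big)=\sum_{S\subseteq\mathcal J}\alpha^{|S|}(1-\alpha)^{N-|S|}\det L_S. \tag{4}
$$
By Proposition 1, the terms are non-negative and their sum lies in $[(1-\alpha)^N,1]$. The *forest rotation* draws $S$ with probability proportional to its term. Define the stochastic matrix
$$
Z=(1-\alpha)(I-\alpha W)^{-1}=(1-\alpha)\sum_{r\ge0}\alpha^rW^r .
$$
The next statement is essentially contained in [7]. We include a short proof that does not require irreducibility.

**Proposition 3 (Size and exit times of the forest rotation).** *The forest rotation can be sampled in expected polynomial time. It satisfies $\mathbb E|S|=N-\operatorname{tr}Z$ and $\mathbb E\,h_S(i)\le\alpha/(1-\alpha)$ for every $i$.*

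*Proof.* Prescribe the membership of some models. The total weight of the compatible sets $S$ is a single determinant. Its $i$-th row is $\alpha L_{i\cdot}$ if $i$ is retired, $(1-\alpha)e_i^\top$ if $i$ survives, and their sum if $i$ is undecided. We can therefore sample one model at a time. Cramer's rule also gives $\mathbb P(i\notin S)=Z_{ii}$, and hence the formula for $\mathbb E|S|$.

Identity (4) holds for every matrix $L$. Differentiating it with respect to $L_{ji}$ yields
$$
\alpha\operatorname{adj}(I-\alpha W)_{ij}=\sum_{S\ni i,j}\alpha^{|S|}(1-\alpha)^{N-|S|}(\operatorname{adj}L_S)_{ij}.
$$
Discard the non-negative terms with $\det L_S=0$, and divide by $\det(I-\alpha W)$. This gives $\mathbb E\,G_S(i,j)\le\frac{\alpha}{1-\alpha}Z_{ij}$. Summing over $j$ finishes the proof. ∎

### B.2 Choosing the Routers

We now show that a locally optimal chain competes with every rotation.

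**Proposition 4 (Rotation at rate $\alpha/(1-\alpha)$).** *For $\varepsilon\ge0$, $\alpha\in(0,1)$ and $\xi\in(0,1]$, a rotation satisfying (1) can be found with $O\big(N+N^3\xi^{-1}\log\frac1{1-\alpha}\big)$ fits of accuracy $\xi/(2N)$.*

*Proof.* Put $\zeta=\xi/(2N)$ and start from $W=I$. Replacing row $i$ of $W$ by $w$ multiplies $\det(I-\alpha W)$ by
$$
(e_i-\alpha w)^\top(I-\alpha W)^{-1}e_i=1+\frac{\Gamma_i(w)}{1-\alpha},
$$
where
$$
\Gamma_i(w)=Z_{ii}-\alpha\sum_jw_jZ_{ji}-(1-\alpha).
$$
For each $i$, run a fit with costs $c_j=Z_{ji}$. If some fit returns $w$ with $\Gamma_i(w)\ge\zeta$, make that replacement, update $Z$ and repeat.

Each replacement multiplies the determinant by at least $1+\zeta$. Since the determinant stays in $[(1-\alpha)^N,1]$, there are $O(N\zeta^{-1}\log\frac1{1-\alpha})$ replacements. At termination $W$ is $\varepsilon$-admissible, and
$$
\Gamma_i(w)\le2\zeta\quad\text{for every }i\text{ and every }w\text{ that is }\varepsilon\text{-admissible for }i. \tag{5}
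$$
Return the forest rotation of $W$. Propositions 1 and 3 give the error bound in (1).

Let $S^*$ be drawn from a rotation attaining $\bar n(\varepsilon)$, let $X$ be its routing matrix, and put $\bar X=\mathbb EX$. By the triangle inequality, $\bar X$ is $\varepsilon$-admissible. Apply (5) to the rows of $\bar X$ and sum over $i$:
$$
\operatorname{tr}Z\le\alpha\operatorname{tr}(\bar XZ)+(1-\alpha)N+\xi .
$$
The matrix $ZX$ is stochastic and its columns in $S^*$ vanish. Hence $\operatorname{tr}(XZ)=\operatorname{tr}(ZX)\le N-|S^*|$. Taking expectations gives $\operatorname{tr}(\bar XZ)\le N-\bar n(\varepsilon)$. Therefore
$$
\mathbb E|S|=N-\operatorname{tr}Z\ge\alpha\,\bar n(\varepsilon)-\xi .\qquad∎
$$

### B.3 Permanent Retirement

We first find a large set in which the chain revisits no model often, and then thin it. The hypothesis is stated in terms of rank for use in Section B.4. It holds with $n=n(\varepsilon)$, and the algorithms need not know $n$.

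**Proposition 5 (A large set with few revisits).** *Suppose some $\varepsilon$-admissible matrix $X$ has rank at most $N-n$. With $O(N^2)$ fits one can find an $\varepsilon$-admissible $W$ and a set $T$ such that $|T|\ge n$, $\det L_T>0$ and $G_T(j,j)\le5/2$ for all $j\in T$.*

*Proof.* Start from $T=\emptyset$ and $W=I$, and maintain $\det L_T>0$. Put $K=\mathcal J\setminus T$. For $j\in\mathcal J$ and $i\in K$, let $H_{ji}$ be the probability that the chain started at $j$ first meets $K$ at $i$, counting time zero. We use two moves.

- Removing $j$ from $T$ multiplies $\det L_T$ by $G_T(j,j)$, by Cramer's rule.
- Adding $i\in K$ to $T$ with a new row $w$ multiplies $\det L_T$ by the Schur complement
$$
1-w_i-\sum_{j,l\in T}w_jG_T(j,l)W_{li}=1-\sum_jw_jH_{ji}.
$$

Remove a model whenever its factor exceeds $5/2$. If there is none, run a fit for each $i\in K$ with costs $H_{ji}$ and accuracy $1/50$. Add a model if its factor is at least $12/25$. Stop when neither move applies.

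Each move multiplies $(9/4)^{|T|}\det L_T$ by at least $27/25$. This quantity starts at $1$ and never exceeds $(9/4)^N$, so there are $O(N)$ moves.

Suppose that $|T|<n$ at termination. The matrix $P=X_{K,\mathcal J}H$ is stochastic, has size $|K|\times|K|$, and has rank at most $N-n<|K|$. It is singular, so it is not strictly diagonally dominant, and some $P_{ii}\le1/2$. Row $i$ of $X$ is then admissible with cost at most $1/2$. The fit for $i$ would have returned a factor of at least $1/2-1/50=12/25$, a contradiction. ∎

**Proposition 6 (Permanent retirement).** *Let $\alpha\in(0,1)$.*

*(a) Under the hypothesis of Proposition 5, an algorithm with expected polynomial running time always returns $S$ with $|S|\ge\alpha n$ and $\mathcal U(S)\le50\varepsilon/(1-\alpha)$.*

*(b) If $\alpha\le1/8$, a polynomial-time algorithm returns $S$ with $|S|\ge\alpha n(\varepsilon)$ and $\mathcal U(S)\le(1+16\alpha)\varepsilon$.*

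*Together these give (2) with $C=400$.*

*Proof.* (a) Take $W$ and $T$ from Proposition 5, and put $g=5/2$. Let $B\subseteq T$, and let $D$ contain each element of $B$ independently with probability $p$.

By the strong Markov property, $G_{B\setminus D}(i,j)$ is at most $g$ times the probability of reaching $j$ before leaving $B\setminus D$. So $h_{B\setminus D}(i)$ is at most $g$ times the expected number of distinct states visited before leaving. Given the trajectory, its $r$-th distinct state is counted only if the first $r$ distinct states all lie in $B\setminus D$. Hence
$$
\mathbb E_D\,h_{B\setminus D}(i)\le g\sum_{r\ge1}(1-p)^r\le g/p. \tag{6}
$$

We apply (6) repeatedly to the starting points that remain slow. Put
$$
p_0=\tfrac25(1-\alpha),\qquad p_l=2^lp_0,\qquad \tau_l=4g/p_l,\qquad B_0=T .
$$
Sample $D_l\subseteq B_l$ at rate $\min(1,p_l)$, and set
$$
B_{l+1}=\{i\in B_l\setminus D_l:\ h_{B_l\setminus D_l}(i)>\tau_l\}.
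$$
Once $p_l\ge1$, the set $B_{l+1}$ is empty. Let $D=\bigcup_lD_l$ and $S=T\setminus D$.

By (6) and Markov's inequality, $\mathbb E|B_{l+1}|\le\frac14\mathbb E|B_l|$. Thus
$$
\mathbb E|D|\le\sum_l2^lp_0\,4^{-l}|T|\le\tfrac45(1-\alpha)|T| .
$$
With probability at least $1/5$ we have $|S|\ge\alpha|T|\ge\alpha n$. Repeat the construction until this happens.

The error bound holds for every outcome. Let $m_l=\max_{i\notin B_l}h_S(i)$, so that $m_0=0$. Start the chain at $i\in S\cap(B_l\setminus B_{l+1})$. It leaves $B_l\setminus D_l$ in mean time at most $\tau_l$. It is then either in $D_l$, which is disjoint from $S$, or outside $B_l$. Hence $m_{l+1}\le m_l+\tau_l$, and
$$
\max_ih_S(i)\le\sum_l\tau_l\le\frac{8g}{p_0}=\frac{50}{1-\alpha}.
$$
The exit times are finite, so $\det L_S>0$ and Proposition 1 applies.

(b) The set $\mathcal R=\{i:u_i\le\varepsilon\}$ has at least $n(\varepsilon)$ elements. Give each its leave-one-out row, and put $q=\lfloor1/(2\alpha)\rfloor\ge4$. Colour $\mathcal R$ with $q$ colours, one model at a time. Each model takes the colour that minimises its total weight to and from earlier models of that colour.

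The total weight within colour classes is at most $|\mathcal R|/q$. So at least half of the models put weight at most $2/q$ on their own class. Among them, some set $S$ of one colour has size at least $|\mathcal R|/(2q)\ge\alpha n(\varepsilon)$. As $W(i,S)\le2/q<1$ on $S$, this set is proper, and (3) gives $\mathcal U(S)\le(1+\frac2{q-2})\varepsilon$. Finally, $q-2\ge\frac1{2\alpha}-3\ge\frac1{8\alpha}$. ∎

### B.4 A Single Competitive Pruning Order

Applying Proposition 6 at increasing tolerances produces nested solutions.

**Proposition 7 (Competitive order).** *Let $\alpha\in(0,1)$ and $\Lambda=50/(1-\alpha)$. In expected polynomial time one can order the models so that the set $S_k$ of the first $k$ satisfies $\mathcal U(S_k)\le9\Lambda^2\,\mathrm{OPT}(\lceil k/\alpha\rceil)$ whenever $\lceil k/\alpha\rceil<N$.*

*Proof.* Let $S$ and $S^*$ have routing matrices $X$ and $X^*$, and put $K=\mathcal J\setminus S$. The matrix $P=(X^*X)_{K,K}$ is stochastic. For the ecosystem $K$ it is $(\mathcal U(S^*)+\mathcal U(S))$-admissible, and
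$$
\operatorname{rank}P\le N-|S^*|=|K|-(|S^*|-|S|). \tag{7}
$$

Let $F_0$ retire everything except one model at each vertex of the convex hull, identifying responses at distance zero. Then $\mathcal U(F_0)=0$. If only one model survives, we are done. Otherwise let $u>0$ be the smallest leave-one-out score within the surviving ecosystem.

If $|S^*|>|F_0|$, then (7) with $S=F_0$ makes $P$ singular, so some $P_{ii}\le1/2$. Deleting this entry and renormalising its row shows that $u\le2\,\mathcal U(S^*)$. Thus $\mathrm{OPT}(k')\ge u/2$ for all $k'>|F_0|$.

Put $\varepsilon_l=(3\Lambda)^{l-1}u/2$ for $l\ge1$. Given $F_{l-1}$ with $\mathcal U(F_{l-1})\le\varepsilon_l$, apply Proposition 6(a) to its survivors at tolerance $2\varepsilon_l$. Add the output to $F_{l-1}$ to obtain $F_l$. By (7) and the triangle inequality,
$$
|F_l|\ge|F_{l-1}|+\alpha\big(n(\varepsilon_l)-|F_{l-1}|\big)\ge\alpha\,n(\varepsilon_l),\qquad
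\mathcal U(F_l)\le\varepsilon_l+2\Lambda\varepsilon_l\le\varepsilon_{l+1}.
$$
Stop after the first $\varepsilon_l$ that is at least the diameter. There are polynomially many stages, because $u$ or $u^2$ is a positive rational of polynomial bit length. List $F_0$, then $F_1\setminus F_0$, and so on, followed by the remaining models.

Let $k'=\lceil k/\alpha\rceil$. If $k'\le|F_0|$, then $\mathcal U(S_k)=0$. Otherwise take the least $l$ with $\varepsilon_l\ge\mathrm{OPT}(k')$, so that $\varepsilon_l\le3\Lambda\,\mathrm{OPT}(k')$. Then $|F_l|\ge\alpha k'\ge k$, and $\mathcal U(S_k)\le\varepsilon_{l+1}\le9\Lambda^2\,\mathrm{OPT}(k')$. ∎

## C. Limits of Consolidation

### C.1 Realising a Control Problem as an Ecosystem

Proposition 1 gives only an upper bound on residuals. For lower bounds we construct ecosystems in which forwarding is essentially the best available substitution.

Consider a finite set $\Xi$ of states, a subset $\Omega$ of *visible* states, and a finite set $\mathcal A$ of actions. Action $a$ has a source $s(a)\in\Xi$, a cost $c_a\ge0$ and a distribution $P_a$ on $\Xi$. Fix $M,\rho>0$ and $\eta\in(0,1)$. In the space with coordinate vectors $e_0$, $(e_s)_{s\in\Xi}$ and $(e_a)_{a\in\mathcal A}$, define
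$$
Y_s=Me_s,\qquad Y_a=\frac1\eta\Big(Y_{s(a)}-(1-\eta)\sum_sP_a(s)Y_s-c_ae_0\Big)+\rho\,e_a .
$$
The ecosystem consists of the *visible models* $Y_s$ for $s\in\Omega$ and the *anchors* $Y_a$ for $a\in\mathcal A$.

**Proposition 8 (Realisation).** *Retire any proper subset of this ecosystem, and let $d$ denote $\ell_1$ or $\ell_2$ distance to the hull of the survivors.*

*(a) If anchor $a$ is retired, then $d(Y_a)\ge\rho$.*

*(b) If anchor $a$ survives, then $d(Y_{s(a)})\le c_a+\eta\rho+\sum_sP_a(s)\,d(Y_s)$.*

*(c) Suppose $f:\Xi\to[0,\infty)$ vanishes on the surviving visible states and satisfies*
$$
f(s(a))\le c_a+(1-\eta)\sum_sP_a(s)f(s)\quad\text{for all }a\in\mathcal A. \tag{8}
$$
*Then $d(Y_s)\ge f(s)/(1+\|f\|_1/M)$ for every state $s$.*

*Proof.* (a) No other model has a non-zero $e_a$-coordinate.

(b) Apply the convexity and the Lipschitz property of $d$ to the identity
$$
Y_{s(a)}=(1-\eta)\sum_sP_a(s)Y_s+\eta Y_a+c_ae_0-\eta\rho\,e_a .
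$$

(c) Let $\varphi=e_0+M^{-1}\sum_sf(s)e_s$. Then $\langle\varphi,Y_s\rangle=f(s)$, and $\langle\varphi,Y_a\rangle\le0$ by (8). So $\varphi$ is non-positive on the hull of the survivors. In either geometry, its dual norm is at most $1+\|f\|_1/M$. ∎

### C.2 A Gap Reduction

A *Label Cover* instance is a biregular bipartite graph $(U,V,E)$ with alphabets $\Sigma_U,\Sigma_V$ and a map $\pi_e:\Sigma_U\to\Sigma_V$ for each edge. A labelling $\sigma$ satisfies $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$.

We use the following consequence of the PCP and parallel repetition theorems [16, 17]; see [12] for regularity. For every $\gamma>0$ there are fixed alphabets for which it is NP-hard to distinguish *yes-instances*, where some labelling satisfies every edge, from *no-instances*, where every labelling satisfies at most a $\gamma$ fraction.

**Proposition 9 (Gap ecosystems).** *Let $q\ge3$ be an integer, $\delta=1/q$ and $\gamma=\delta^4$. A Label Cover instance can be mapped in polynomial time to an ecosystem with $m\ge q$ visible models and anchor set $\mathcal A$, with the following properties in both $\ell_1$ and $\ell_2$.*

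*(a) Every retired anchor has residual at least $q|\mathcal A|$.*

*(b) For a yes-instance, $n(1+\delta)\ge(1-\delta)m$.*

*(c) For a no-instance, if $S$ contains a fraction $x$ of the visible models, then every visible $i\in S$ has $\mathcal U_i(S)\ge1/(1-x+5\delta)$.*

*Proof.* Let $\Omega=V\times[q]^{\Sigma_V}$, $m=|\Omega|$ and $\Xi=\Omega\cup U$. There are two kinds of action.

- Each visible state has one action of cost $1$, leading to a uniform element of $U$.
- Each $u\in U$ has an action of cost $0$ for every $\ell\in\Sigma_U$. Its distribution $P_{u,\ell}$ picks a uniform edge $e=(u,v)$ at $u$. It then moves to $(v,y)$, where $y$ is uniform in $[q]^{\Sigma_V}$ subject to $y_{\pi_e(\ell)}=1$.

Take $\rho=q|\mathcal A|$, $\eta=\delta/(2\rho)$ and $M=q^2|\Xi|$. The ecosystem has polynomial size and rational coordinates. Part (a) is Proposition 8(a).

(b) Let $\sigma$ satisfy every edge. Keep all anchors and the $\delta m$ states $(v,y)$ with $y_{\sigma(v)}=1$. Each $P_{u,\sigma(u)}$ is supported on survivors, so $d(Y_u)\le\eta\rho$ by Proposition 8(b). A second application bounds every visible residual by $1+2\eta\rho=1+\delta$.

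(c) Let $K=\Omega\setminus S$, which has density $\kappa=1-x$ in $\Omega$. Put $r(u)=\max_\ell P_{u,\ell}(K)$, and let $\bar r$ be its mean over $U$. We claim that
$$
\bar r\le\kappa+2\delta. \tag{9}
$$

Let $\kappa_v$ be the probability that $(v,y)\in K$ for uniform $y$. Let $\kappa_{v,b}$ be the same probability conditional on $y_b=1$. The functions
$$
\chi_b(y)=\frac{q\mathbf 1\{y_b=1\}-1}{\sqrt{q-1}},\qquad b\in\Sigma_V,
$$
are orthonormal. The inner product of $\chi_b$ with $\mathbf 1\{(v,y)\in K\}$ is $(\kappa_{v,b}-\kappa_v)/\sqrt{q-1}$. By Bessel's inequality, the list $\mathcal L_v=\{b:\kappa_{v,b}>\kappa_v+\delta\}$ has at most $q/\delta^2=\delta^{-3}$ elements.

Give each $u$ a label $\sigma(u)$ attaining $r(u)$. By biregularity, for a uniform edge $e=(u,v)$,
$$
\bar r=\mathbb E_e\,\kappa_{v,\pi_e(\sigma(u))}\le\kappa+\delta+\mathbb P_e\big(\pi_e(\sigma(u))\in\mathcal L_v\big).
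$$
Label each $v$ uniformly from $\mathcal L_v$, or arbitrarily if the list is empty. The expected fraction of satisfied edges is at least $\delta^3$ times the last probability. It is also at most $\delta^4$. That probability is therefore at most $\delta$, which proves (9).

Now put $F=1/(\kappa+3\delta)\le q$. Define $f=F$ on $\Omega\setminus K$, $f=0$ on $K$, and $f(u)=(1-\eta)(1-r(u))F$ on $U$. Condition (8) holds for the actions at $u$ by the definition of $r(u)$. It holds for the actions at visible states because $2\eta\le\delta$, so that (9) gives
$$
1+(1-\eta)^2(1-\bar r)F\ \ge\ 1+(1-2\eta-\bar r)F\ \ge\ 1+(1-\kappa-3\delta)F=F .
$$
Since $\|f\|_1/M\le\delta$, Proposition 8(c) bounds each retired visible residual from below by
$$
\frac1{(1+\delta)(\kappa+3\delta)}\ge\frac1{\kappa+5\delta}.\qquad∎
$$

### C.3 Optimality of the Rate

We now convert the gap into lower bounds matching Section B.

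**Proposition 10 (Hardness at every $\alpha$).** *Fix $\alpha\in(0,1)$ and either the $\ell_1$ or the $\ell_2$ norm. Unless $\mathrm{NP}=\mathrm{RP}$, no randomised polynomial-time algorithm has either of the following guarantees on all inputs.*

*(a) $\mathbb E|S|\ge\alpha n(\varepsilon)-1$ and $\max_i\mathbb E\,\mathcal U_i(S)\le c\varepsilon$, for a constant $c<\alpha/(1-\alpha)$.*

*(b) With probability at least $1/2$, $|S|\ge\alpha n(\varepsilon)$ and $\mathcal U(S)\le c\varepsilon$, for a constant $c<1/(1-\alpha)$.*

*Proof.* Fix a large $q$, depending on $\alpha$ and $c$. Run the algorithm on the ecosystem of Proposition 9 with $\varepsilon=1+\delta$. Accept if its output violates the inequality in Proposition 9(c). This can be checked in polynomial time, and it never happens for a no-instance. It remains to bound the acceptance probability on yes-instances from below by a positive constant.

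(a) By Proposition 9(a), each anchor is retired with probability at most $c\varepsilon/(q|\mathcal A|)$. For large $q$, at most one anchor is retired in expectation. The retired fraction $x$ of visible models therefore satisfies
$$
\mathbb Ex\ge\alpha(1-\delta)-2/m\ge\alpha-3\delta .
$$
The function $\psi(x)=x/(1-x+5\delta)$ is increasing, convex and at most $q$ on $[0,1]$. When we do not accept, the average residual over the visible models is at least $\psi(x)$. By Jensen's inequality,
$$
c(1+\delta)\ \ge\ \mathbb E\,\psi(x)-q\,\mathbb P(\text{accept})\ \ge\ \frac{\alpha-3\delta}{1-\alpha+8\delta}-q\,\mathbb P(\text{accept}).
$$
For large $q$ the last fraction exceeds $c(1+\delta)$, so $\mathbb P(\text{accept})$ is at least a positive constant.

(b) For large $q$, a successful output contains no anchor, so $x\ge\alpha-\delta>0$. Its residuals are at most $c(1+\delta)<1/(1-\alpha+6\delta)$. Such an output is accepted. ∎

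The same proof covers expected polynomial time, by truncating long runs. Since $\bar n\ge n$, part (a) matches (1). Since $1/(1-\alpha)=1+\alpha/(1-\alpha)$, part (b) excludes $C<1$ in (2).

### C.4 Lower Bounds for Pruning Orders

The last two results need no complexity assumption. Both use Proposition 8 with $M=1/\eta$ and $\rho=\eta^{-1/2}$, and $o(1)$ refers to the limit $\eta\to0$. *Greedy pruning* starts from $S_0=\emptyset$. It obtains $S_{t+1}$ by adding a survivor $i$ that minimises the current score $\mathcal U_i(S_t\cup\{i\})$.

**Proposition 11 (Exponential loss of greedy pruning).** *For all $m\ge k\ge1$ and $c<2^k-1$, there is an ecosystem in which greedy pruning has $\mathcal U(S_k)>c\,\mathrm{OPT}(m)$, in both $\ell_1$ and $\ell_2$.*

*Proof.* Choose $\lambda\in(0,1)$ with $(1+\lambda)^k-1>c$. Put $C_t=(1+\lambda)^t$ and $c_t=C_{t+1}-C_t=\lambda C_t$.

The states, all visible, are $z_0,\dots,z_k$ and $m$ leaves. Each leaf has one action, which leads to $z_0$ at cost $1$. For $t<k$, state $z_t$ has one action, which leads to $z_{t+1}$ at cost $c_t$. Retiring the leaves shows that $\mathrm{OPT}(m)\le1+o(1)$.

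We show by induction that $S_t=\{z_0,\dots,z_{t-1}\}$ for small $\eta$. Suppose this holds for some $t<k$. By Proposition 8(b), the score of $z_t$ is at most $c_t+o(1)$. All other scores are larger, as follows; each function $f$ is zero where unspecified.

- An anchor has score at least $\rho\to\infty$.
- For $s>t$, taking $f(z_s)=c_s$ shows that $z_s$ has score at least $c_s-o(1)$, and $c_s>c_t$.
- For a leaf $\ell$, take $f(\ell)=(1-\eta)^{t+1}C_t$ and $f(z_s)=(1-\eta)^{t-s}(C_t-C_s)$ for $s\le t$. Condition (8) holds, so the leaf has score at least $C_t-o(1)$, and $C_t>c_t$.

Greedy pruning therefore retires $z_t$. After $k$ steps, the function $f(z_s)=(1-\eta)^{k-s}(C_k-C_s)$ shows that $z_0$ has residual at least $C_k-1-o(1)$. ∎

**Proposition 12 (Slack in the count is necessary).** *For every $C$ there is an ecosystem in which every order has $\mathcal U(S_k)>C\,\mathrm{OPT}(k)$ for some $k$.*

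*Proof.* Take a hub and $m>\max(C,1)$ leaves, all visible. The hub has an action of cost $0$ leading to a uniform leaf. Each leaf has an action of cost $1$ leading to the hub. Then $\mathrm{OPT}(1)=o(1)$ and $\mathrm{OPT}(m)\le1+o(1)$.

Suppose an order is within a factor $C$ of optimal at both $k=1$ and $k=m$. By Proposition 8, each leaf has score at least $1-o(1)$ and each anchor has score at least $\rho$. So the order begins with the hub, and $S_m$ consists of the hub and $m-1$ leaves.

Put $F=1/(m^{-1}+2\eta)$. Let $f=F$ on the retired leaves, $f=0$ on the surviving leaf, and $f=(1-\eta)(1-1/m)F$ at the hub. Condition (8) holds, so $\mathcal U(S_m)\ge m-o(1)$. For small $\eta$ this exceeds $C\,\mathrm{OPT}(m)$, a contradiction. ∎
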